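# No Complexity Dichotomy for Acyclic Queries over Fixed $\mathcal{EL}$ Knowledge Bases with One Nominal, unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

The combined approach for $\mathcal{EL}$ with nominals matches a conjunctive query in a finite materialisation and then filters the matches. For an acyclic query, finding a match and filtering it are both tractable, but finding a match that passes the filter is NP-hard. We ask which knowledge bases cause this hardness, so we fix the TBox and the ABox and take an acyclic query with $m$ atoms as input. For each function $g(n)\le n$ computable from unary $n$ in polynomial time and linear space, we construct an $\mathcal{EL}$ knowledge base with one nominal whose complexity is governed by $g$. Its query answering problem is at least as hard as satisfiability with $g(n)$ variables and padding $n$, and it can be solved in time exponential only in $\max_{n\le m}g(n)$. If $\mathrm P\ne\mathrm{NP}$, it follows that infinitely many such problems are NP-intermediate and pairwise incomparable, and that recognising the tractable knowledge bases is $\Sigma^0_2$-complete. Under the exponential time hypothesis, each bound $2^{\Theta(\log^k m)}$ with $k\ge2$ is the optimal running time for some knowledge base.

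## 1 Introduction

The $\mathcal{EL}$ family of description logics (DLs) (Baader, Brandt, and Lutz 2005) is the basis of the OWL 2 EL ontology language. A standard way to answer conjunctive queries (CQs) in these logics is the *combined approach* (Lutz, Toman, and Wolter 2009), which Stefanoni, Motik, and Horrocks (2013) extended to the logic $\mathcal{ELHO}^r_\bot$ with nominals. The knowledge base (KB) is materialised once. Each query is then matched in the materialisation, and a polynomial filter is applied to the matches. Since the filter may reject many matches, Stefanoni, Motik, and Horrocks proposed to integrate it more closely with query evaluation.

Acyclic queries are the natural test of how far such an integration can go, because they can be matched in polynomial time (Yannakakis 1981). Any superpolynomial cost must then come from the search for a match that passes the filter. As one materialisation serves many queries, one would like to know this cost for each individual KB. The relevant earlier results fall into two groups.

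The first group concerns the worst case of a logic. Acyclic CQs are tractable over $\mathcal{ELH}$ (Bienvenu et al. 2013), and they become NP-hard in combined complexity when nominals are added (Stefanoni and Motik 2015). They are also NP-hard over OWL 2 QL (Kikot, Kontchakov, and Zakharyaschev 2011), even for a fixed ontology (Bienvenu et al. 2017).

The second group concerns individual structures. Evaluating CQs over a fixed finite database is either in P or NP-complete (Bulatov 2017; Zhuk 2020). Such dichotomies also hold for some infinite structures, including the first-order reducts of $(\mathbb Z,<)$ (Bodirsky, Martin, and Mottet 2018) and of infinite regular trees (Pieper 2026). Unless $\mathrm P=\mathrm{NP}$, there is no dichotomy for arbitrary infinite structures (Bodirsky and Grohe 2008), nor for the data complexity of the non-Horn logic $\mathcal{ALCF}$ (Lutz and Wolter 2012). The canonical model of an $\mathcal{EL}$ KB with nominals, however, is merely an unravelling of a finite database, so a dichotomy for acyclic queries seems plausible.

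In this paper we show that this dichotomy holds if and only if $\mathrm P=\mathrm{NP}$. Our main result (Theorem 1) is that a fixed KB can limit, by a prescribed function of the query size, the number of propositional variables over which an acyclic query can express hard constraints. If $\mathrm P\neq\mathrm{NP}$, this yields infinitely many incomparable NP-intermediate problems (Theorem 2), and it makes tractability of a KB undecidable (Theorem 4). Under the exponential time hypothesis, it yields a strict hierarchy of quasi-polynomial complexities (Theorem 3). We are not aware of an earlier proof, from $\mathrm P\ne\mathrm{NP}$ alone, that a fixed KB in a Horn DL can have intermediate query complexity.

Our KBs use plain $\mathcal{EL}$ and one nominal. Queries may mention every predicate and every individual of the KB. The results do require the ABox to be fixed and the queries to be acyclic.

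We build on several known ideas. Representing truth assignments as branches of a canonical model is due to Kikot, Kontchakov, and Zakharyaschev (2011). Botoeva et al. (2019) and Funk et al. (2019) obtain undecidability results from queries that must match in two different ways, and the latter analyse such queries using products and simulations. Our diagonalisation follows Ladner (1975) and Schöning (1982). The new ingredient is a KB in which a query can express a disjunction only at places certified by a computation, together with an algorithm that exploits this restriction for all acyclic queries.

All proofs are given in the appendix.

## 2 Preliminaries

**Description Logic.** A KB $\mathcal K$ consists of a TBox and an ABox, interpreted under the usual first-order semantics. Our TBoxes contain only axioms of the forms
$$A\sqsubseteq B,\qquad A\sqsubseteq\exists Q.B,\qquad A\sqsubseteq\{o\},$$
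where $A$ and $B$ are atomic concepts, $Q$ is a role, and $o$ is one fixed individual. An ABox is a finite set of unary and binary facts. We call such a KB an *$\mathcal{EL}$ KB with one nominal*. It belongs to $\mathcal{ELHO}^r_\bot$ and to OWL 2 EL.

**Conjunctive Queries.** A Boolean CQ is an existentially closed conjunction of unary and binary atoms over variables and individuals. It is *acyclic* if its variables form a forest when two distinct variables are joined whenever they share an atom. For a fixed KB $\mathcal K$, problem $\mathsf{ACQ}(\mathcal K)$ asks whether $\mathcal K\models q$ for a given acyclic Boolean CQ $q$. This includes checking a candidate answer to a non-Boolean acyclic CQ. For each $\mathcal{ELHO}^r_\bot$ KB, $\mathsf{ACQ}(\mathcal K)$ is in NP (Stefanoni, Motik, and Horrocks 2013, Theorem 2).

We write acyclic queries as *tree concepts*
$$\varphi::=\tau\mid\varphi\sqcap\varphi\mid\exists\rho.\varphi .$$
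A *test* $\tau$ is $\top$, an atomic concept, equality with an individual, or the existence of a $Q$-loop. A *step* $\rho$ is a nonempty set of roles and inverse roles; we omit the braces around singletons. Element $y$ is a *$\rho$-neighbour* of $x$ if $Q(x,y)$ holds for each $Q\in\rho$ and $Q(y,x)$ holds for each $Q^-\in\rho$. Concept $\exists\rho.\varphi$ holds at $x$ if $\varphi$ holds at some $\rho$-neighbour of $x$. The *depth* of a concept is its nesting depth of $\exists$.

Each connected component of an acyclic CQ with $m$ atoms translates, in polynomial time, into a tree concept of depth at most $m$ that holds somewhere exactly when the component has a match. Conversely, a tree concept whose tests are atomic concepts translates into an acyclic CQ of linear size. We abbreviate
$$\langle Q\rangle\varphi=\exists Q.\exists Q^-.\varphi .$$
This concept corresponds to a *fork* $Q(x,y)\wedge Q(x',y)$ with $\varphi$ imposed on $x'$.

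**Complexity.** A function $g$ from positive to nonnegative integers is *admissible* if $g(n)\le n$ and some deterministic machine computes $g(n)$ from $1^n$ in polynomial time and linear space. We write $g^*(m)=\max_{1\le n\le m}g(n)$. Problem $\mathsf{SAT}_g$ asks, given $1^n$ and a CNF with nonempty clauses over variables $p_1,\dots,p_{g(n)}$, whether the CNF is satisfiable. The exponential time hypothesis (ETH) implies that 3-CNF satisfiability with $k$ variables cannot be decided in time $2^{o(k)}$ (Impagliazzo and Paturi 2001).

## 3 Encoding a Function in a Knowledge Base

Throughout this section and the next, we fix an admissible function $g$. For $n\geq1$, the *layout* of length $n$ is the word
$$\ell_n={?}^{\,g(n)}\,\Box^{\,n-g(n)} .$$
Each position marked $?$ will hold a truth value, and the other positions are padding.

By tape compression, some deterministic single-tape machine accepts exactly the layouts, runs in polynomial time, and never leaves its input cells. We write its configurations as words of the same length as the input, recording the state in the scanned cell. Configurations use symbols other than $?$ and $\Box$. The machine accepts on the last cell, which we then write as $\#$.

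Let $\Gamma$ be the set of all these symbols, including $?$ and $\Box$. Let $\vdash$ be the partial function on $\Gamma^+$ that maps each word in $\{?,\Box\}^+$ to its initial configuration, and each nonhalting configuration to its successor. It has the following properties.

- **M1.** It preserves length, and its graph is recognised by a finite automaton over $\Gamma\times\Gamma$.
- **M2.** It is undefined on words ending in $\#$.
- **M3.** A word $u\in\{?,\Box\}^+$ reaches a word ending in $\#$ if and only if $u=\ell_{|u|}$, and it then does so in polynomially many steps.

Let $\mathcal N$ be a nondeterministic automaton over $\Gamma\times\Gamma$ that accepts the pairs $(u,u')$ with $u\vdash u'$ or $u'\vdash u$. We next describe computations in a form that can be checked letter by letter.

**Definition 1.** We use four disjoint trees of words, each with its own empty word as the root.

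- The *main words* are the words over $\{0,1,\Box\}$. Letters $0$ and $1$ have *symbol* $?$, letter $\Box$ has symbol $\Box$, and all three have *side* $0$.
- For $i\in\{0,1\}$, the *$i$-words* are the words over $\Gamma\times\{i\}$. Letter $(\gamma,i)$ has symbol $\gamma$ and side $i$.
- The *right words* are the sequences of consecutive transitions of $\mathcal N$ that start in the initial state. A right word is *complete* if it is nonempty and ends in a final state.

Main words, $0$-words, and $1$-words are called *left words*. A letter with symbol $\gamma$ and side $i$ *fits* a transition labelled $(\gamma_0,\gamma_1)$ if $\gamma=\gamma_i$. A left word *fits* a right word if they have equal length and their letters fit at every position.

Graph $G$ has the left words and the complete right words as vertices, with an undirected edge between words that fit. A vertex is *certified* if it is connected to a left word whose last letter has symbol $\#$.

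**Lemma 1.** *A main word is certified if and only if its symbols form a layout. Moreover, from $1^n$ one can compute in polynomial time words $v_1,w_1,\dots,v_s,w_s$ with $s\ge1$ such that $w_s$ ends in symbol $\#$ and, for every certified main word $w_0$ of length $n$, the sequence $w_0,v_1,w_1,\dots,v_s,w_s$ is a path in $G$.*

The certified main words of length $n$ thus correspond to the $2^{g(n)}$ truth assignments to $p_1,\dots,p_{g(n)}$. From now on, $w$ ranges over left words and $v$ over right words. We first define the intended canonical model, and then read the KB off it.

**Definition 2.** The *tree elements* of interpretation $U$ are

- all left and right words;
- $a(w)$ and $a'(w)$ for each left word $w$;
- $b(v)$ and $b'(v)$ for each complete right word $v$; and
- $c(w)$ and $c'(w)$ for each main word $w$.

There are four further elements $o,d,e,f$. These and the four empty words are the individuals. Table 1 interprets the roles. The atomic concepts are interpreted as follows.

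- $\mathit{Root}$ holds at the four empty words, and $N$ holds at $o$.
- For each transition $y$ of $\mathcal N$, concept $T_y$ holds at the left words whose last letter fits $y$, at the right words ending in $y$, and at $e$.
- $\mathit{Acc}$ holds at $a(w)$ if $w$ ends in symbol $\#$, at every $b(v)$, and at $f$.
- For each type $\theta$, concept $X_\theta$ holds at the tree elements of type $\theta$.

Here, the *type* of a tree element consists of its *kind* (word, $a$, $a'$, $b$, $b'$, $c$, or $c'$), the tree of its underlying word, and the last letter of that word if there is one.

| Role | Tree edges | Tree elements with an edge to $o$ | Edges among $o,d,e,f$ |
|---|---|---|---|
| $P$ | from each word to its one-letter extensions | all $w$ | $\{o,e\}\times\{o,e\}$ |
| $C$ | $w\to a(w)$, $\;w\to c(w)$, $\;v\to b(v)$ | all $w$ | $\{o,e\}\times\{o,f\}$ |
| $L$ | $a(w)\to a'(w)$ | all $b(v)$ and $c(w)$ | $(o,d),(f,d),(f,o)$ |
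| $R$ | $b(v)\to b'(v)$ | all $a(w)$ | $(o,d),(f,d),(f,o)$ |
| $S$ | $c(w)\to c'(w)$ | all $a(w)$ | $(o,o)$ |

*Table 1: The roles of $U$. An edge is present whenever its endpoints exist.*

There are finitely many types. The type of a tree element determines its concepts, its edges to $o$, and the types and incoming roles of its children.

**Definition 3.** The TBox of $\mathcal K_g$ contains $N\sqsubseteq\{o\}$ and, for each type $\theta$, the following axioms:

- $X_\theta\sqsubseteq B$ for each atomic concept $B$ that holds at type $\theta$;
- $X_\theta\sqsubseteq\exists Q.X_{\theta'}$ for each $Q$-child type $\theta'$ of $\theta$; and
- $X_\theta\sqsubseteq\exists Q.N$ if elements of type $\theta$ have a $Q$-edge to $o$.

The ABox of $\mathcal K_g$ contains all facts of $U$ that involve only individuals.

**Proposition 1.** *$\mathcal K_g$ is an $\mathcal{EL}$ KB with one nominal, computable from the machine accepting the layouts. For each Boolean CQ $q$ over its individuals, $\mathcal K_g\models q$ if and only if $q$ has a match in $U$.*

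## 4 Answering Acyclic Queries

A fork $Q(x,y)\wedge Q(x',y)$ forces $x=x'$ when $y$ is matched to a tree element, but not when $y$ is matched to $o$. This is the distinction made by the fork rule of Stefanoni, Motik, and Horrocks (2013). The following example shows how it gives rise to disjunctions.

**Example 1.** Let $w$ be a main word, and let each of $\varphi_1$ and $\varphi_2$ hold at some main word. Consider
$$\psi=\langle L\rangle\exists C^-.\varphi_1\;\sqcap\;\langle S\rangle\exists C^-.\varphi_2 .$$
At $a(w)$, the $L$-fork must return to $a(w)$, whereas the $S$-fork can pass through $o$ to any $a(w')$. Hence $\psi$ holds at $a(w)$ exactly when $\varphi_1$ holds at $w$. Symmetrically, $\psi$ holds at $c(w)$ exactly when $\varphi_2$ holds at $w$.

Concept $\exists C.\psi$ would therefore express the disjunction of $\varphi_1$ and $\varphi_2$ at $w$, except that $w$ has a third $C$-successor, namely $o$, where $\psi$ holds regardless of $w$. ◆

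To obtain a disjunction, a query must exclude $o$ while retaining both other successors. This is possible at certified words. Fix $n$ and the path from Lemma 1. For right words, define
$$\delta_\varepsilon=\mathit{Root},\qquad \delta_{vy}=T_y\sqcap\exists P^-.\delta_v .$$
Then $\delta_v$ holds at $v$ and at every left word that fits $v$. With $\eta_j=\exists C^-.\delta_{v_j}$, define
$$\chi_s=\mathit{Acc},\qquad \chi_{j-1}=\langle L\rangle\bigl(\eta_j\sqcap\langle R\rangle(\eta_j\sqcap\chi_j)\bigr)\quad(1\le j\le s).$$
We call $\chi_0$ the *certificate* for $n$. It has size $O(ns)$.

**Lemma 2.** *For every certified main word $w$ of length $n$, the certificate for $n$ holds at both $a(w)$ and $c(w)$. It does not hold at $o$.*

The two matches of the certificate check different things. The match at $a(w)$ closes the $L$-forks, and so it checks that consecutive right words fit a common left word. The match at $c(w)$ closes the $R$-forks, and so it checks that the two occurrences of $\eta_j$ describe the same right word. Neither match alone verifies a path in $G$, but the two together do.

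The central step of our proof is the converse. At an uncertified word, no acyclic query excludes $o$ while retaining both alternatives, whatever its size and whichever symbols it uses.

**Lemma 3.** *Let $\varphi$ be a tree concept that holds at $a(w)$ for some uncertified left word $w$, and at $c(w')$ for some main word $w'$. Then $\varphi$ holds at $o$.*

This suggests an algorithm. We enumerate the certified main words that the query can see in full, together with their prefixes. Elsewhere, the query can only constrain the letters of a word independently of one another, and such constraints have a small representation.

**Definition 4.** Fix $m\ge1$. A main word is *small* if it is a prefix of a certified main word of length at most $m$. The *stem* of a main word is the word itself if it is small, and its shortest prefix that is not small otherwise. The stem of any other word is the root of its tree.

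Two tree elements belong to the same *cell* if they have the same kind and their underlying words have the same stem and the same length. That length is the *length* of the cell. Each of $o,d,e,f$ forms a cell of length $0$.

A *box* in a cell of length $k$ is either empty or given by sets of letters $B_1,\dots,B_k$. In the latter case, it contains the elements of the cell whose underlying word $x_1\cdots x_k$ satisfies $x_i\in B_i$ for all $i$.

**Lemma 4.** *Let $\varphi$ be a tree concept of depth at most $m$. In each cell, the elements at which $\varphi$ holds form a box. Whether $\varphi$ holds somewhere in $U$ can be decided in time $2^{O(g^*(m))}(m+|\varphi|)^{O(1)}$.*

Lemmas 2 and 4 give our main result.

**Theorem 1.** *For each admissible function $g$, there is an $\mathcal{EL}$ KB $\mathcal K_g$ with one nominal such that*

1. *$\mathsf{SAT}_g$ reduces to $\mathsf{ACQ}(\mathcal K_g)$ by a polynomial-time many-one reduction; and*
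2. *$\mathsf{ACQ}(\mathcal K_g)$ can be decided in time $2^{O(g^*(m))}\,m^{O(1)}$ on acyclic queries with $m$ atoms.*

The queries in the first part are trees without individuals, loops, or parallel role atoms. The second part allows all of these features.

## 5 Consequences

For $g(n)=n$, Theorem 1 gives a fixed KB with an NP-complete problem. For $g(n)=O(\log n)$, it gives a tractable one. By letting $g$ alternate between $n$ and $0$ on long intervals, we obtain problems strictly between these extremes.

**Theorem 2.** *If $\mathrm P\neq\mathrm{NP}$, there are $\mathcal{EL}$ KBs $\mathcal K_0,\mathcal K_1,\dots$ with one nominal such that the problems $\mathsf{ACQ}(\mathcal K_i)$ are pairwise incomparable under polynomial-time Turing reductions. Each of them is in NP, is not in P, and is not NP-hard.*

If $\mathrm P=\mathrm{NP}$, then $\mathsf{ACQ}(\mathcal K)$ is in P for every $\mathcal{ELHO}^r_\bot$ KB, so the assumption is necessary. Under a stronger assumption, we obtain examples with tight running times.

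**Theorem 3.** *For each integer $k\ge2$, there is an $\mathcal{EL}$ KB $\mathcal K$ with one nominal such that $\mathsf{ACQ}(\mathcal K)$ can be decided in time $2^{O(\log^k m)}$ but, unless ETH fails, not in time $2^{o(\log^k m)}$.*

Finally, one might hope at least to recognise the tractable KBs, for example by inspecting the materialisation. This is also impossible.

**Theorem 4.** *If $\mathrm P\ne\mathrm{NP}$, the set of $\mathcal{EL}$ KBs $\mathcal K$ with one nominal for which $\mathsf{ACQ}(\mathcal K)\in\mathrm P$ is $\Sigma^0_2$-complete. Membership remains undecidable under the promise that $\mathsf{ACQ}(\mathcal K)$ is either in P or NP-complete.*

In particular, if $\mathrm P\neq\mathrm{NP}$, no recursively enumerable family of sufficient conditions covers all KBs over which acyclic queries are tractable.

## 6 Conclusion

We showed that one nominal lets a fixed $\mathcal{EL}$ KB prescribe how much nondeterminism acyclic queries can use. Unless $\mathrm P=\mathrm{NP}$, acyclic query answering over fixed KBs therefore has neither a P/NP-complete dichotomy nor a decidable tractability criterion. These conclusions hold for every query answering algorithm, and so they limit any integration of filtering with query evaluation.

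Two related questions remain open. First, Lemma 3 depends on the predecessors of the nominal, which a varying ABox could change, so we do not settle the case of a fixed TBox with arbitrary ABoxes. Second, Lemma 3 is proved by a simulation argument that does not extend to cyclic queries, so we do not settle the case of arbitrary CQs over a fixed $\mathcal{ELHO}^r_\bot$ KB.

## A Additional Proofs

### A.1 Proof of Lemma 1

Let $Y$ be the set of words over $\Gamma$ that reach a word ending in $\#$ in zero or more steps. We use an observation of Post (1947): if $u\vdash u'$, then $u\in Y$ if and only if $u'\in Y$. The direction from $u'$ to $u$ is immediate. For the other direction, $u$ does not end in $\#$ by M2, so its unique computation passes through $u'$.

If two left words fit the same complete right word, their sequences of symbols are equal or related by $\vdash$ in one direction. Hence the symbols of each certified left word form a word in $Y$. By M3, the symbols of a certified main word form a layout.

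Conversely, compute the sequence $\ell_n=u_0\vdash u_1\vdash\dots\vdash u_s$, where $u_s$ ends in $\#$; clearly $s\ge1$. For $j\ge1$, let $w_j$ be the $(j\bmod2)$-word with symbols $u_j$. Let $v_j$ be an accepting run of $\mathcal N$ on $(u_{j-1},u_j)$ if $j$ is odd, and on $(u_j,u_{j-1})$ if $j$ is even. For any main word $w_0$ with symbols $\ell_n$, both $w_{j-1}$ and $w_j$ fit $v_j$ for each $j$. Thus $w_0$ is certified via the required path. By M3, the construction takes polynomial time. ∎

### A.2 Proof of Proposition 1

The types, and hence the axioms, can be computed from $\Gamma$ and $\mathcal N$. By construction, $U$ is a model of $\mathcal K_g$, so every entailed query has a match in $U$.

For the converse, let $I$ be any model of $\mathcal K_g$. We define a homomorphism $h$ from $U$ to $I$, starting with the interpretations of the individuals. Suppose that $x$ has type $\theta$ and that $h(x)$ satisfies $X_\theta$; for the roots, the ABox ensures this. We map each $Q$-child of $x$ of type $\theta'$ to a witness for $\exists Q.X_{\theta'}$ at $h(x)$.

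Mapping $h$ preserves tree edges by construction, and it preserves the concepts of tree elements by the axioms $X_\theta\sqsubseteq B$. It preserves their edges to $o$ by the axioms $X_\theta\sqsubseteq\exists Q.N$ and $N\sqsubseteq\{o\}$. All remaining facts of $U$ are in the ABox. Composing a match in $U$ with $h$ therefore gives a match in $I$. ∎

### A.3 Proof of Lemma 2

Let $w_0=w$. We prove three claims by downward induction on $j$.

*Concept $\chi_j$ holds at $a(w_j)$.* For $j=s$, this is because $w_s$ ends in symbol $\#$. For the step from $j$ to $j-1$, start at $a(w_{j-1})$. The $L$-fork returns to $a(w_{j-1})$, and the $R$-fork then leads through $o$ to $a(w_j)$. Both elements satisfy $\eta_j$, since $w_{j-1}$ and $w_j$ fit $v_j$.

*Concept $\chi_j$ holds at every $b(v)$ and, if $j<s$, at every $c(w')$.* Every $b(v)$ satisfies $\mathit{Acc}$. For the step, the $L$-fork leads from $b(v)$ or $c(w')$ through $o$ to $b(v_j)$, and the $R$-fork returns to $b(v_j)$. This element satisfies $\eta_j$ and $\chi_j$.

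*Concept $\chi_j$ does not hold at $o$.* The only $P$-predecessors of $e$ are $e$ and $o$. Neither satisfies $\mathit{Root}$, and $o$ satisfies no $T_y$. By induction on $|v|$, no $\delta_v$ holds at $e$ or at $o$. These are the only $C$-predecessors of $f$, so no $\eta_j$ holds at $f$.

Now $o$ does not satisfy $\mathit{Acc}$. An $L$-fork or an $R$-fork starting at $o$ passes through $d$ and ends at $o$ or $f$, and $\eta_j$ excludes $f$. Thus, if $\chi_{j-1}$ held at $o$, so would $\chi_j$.

As $s\ge1$, the three claims for $j=0$ give the lemma. ∎

### A.4 Proof of Lemma 3

Call a left word $w$ and a right word $v$ *clashing* if both are nonempty and their last letters do not fit. Consider the following triples $(x,y,z)$, whenever the elements shown exist.

| Case | $x$ | $y$ | $z$ | Condition |
|---|---|---|---|---|
| 1 | $a(w)$ | $c(w')$ | $o$ | $w$ is uncertified |
| 2 | $a(w)$ | $b(v)$ | $o$ | $w$ fits $v$, and both are uncertified |
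| 3 | $a'(w)$ | $o$ | $d$ | $w$ is uncertified |
| 4 | $o$ | $b'(v)$ | $d$ | $v$ is uncertified |
| 5 | $a(w)$ or $c(w)$ | $b(v)$ | $f$ | $w$ does not fit $v$ |
| 6 | $w$ | $v$ | $o$ | $w$ and $v$ are clashing |
| 7 | $w$ | $v$ | $e$ | $w$ does not fit $v$, and they are not clashing |

We show by induction on $\varphi$ that, for each listed triple, if $\varphi$ holds at $x$ and at $y$, then it holds at $z$. Case 1 is the lemma. The claim is immediate for $\top$ and for conjunctions.

**Tests.** In each triple, $x\ne y$ and at least one of them is a tree element. They are not tree elements of the same type. Hence they share no individual test, no loop, no concept $X_\theta$, and not the concept $N$. It remains to consider $\mathit{Root}$, $\mathit{Acc}$, and the concepts for transitions.

- $\mathit{Root}$ is never shared, because two empty words fit.
- $\mathit{Acc}$ can be shared only in Cases 2 and 5. In Case 2, it would make $w$ certified. In Case 5, it holds at $f$.
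- A concept for a transition can be shared only by two words whose last letters fit. This occurs only in Case 7, and all these concepts hold at $e$.

**Steps.** Let $\varphi=\exists\rho.\psi$, and let $x'$ and $y'$ be $\rho$-neighbours of $x$ and $y$ at which $\psi$ holds. In each triple, one of $x$ and $y$ has the form $v$, $b(v)$, $c(w')$, $a'(w)$, or $b'(v)$. Such an element is joined to each neighbour by exactly one edge, so $\rho$ is a singleton.

It suffices to find a $\rho$-neighbour $z'$ of $z$ such that either $z'\in\{x',y'\}$ or $(x',y',z')$ is listed. For each case, we consider all steps available at both $x$ and $y$.

- **Case 1.** For $L$, we have $(x',y')=(a'(w),o)$, and we take $z'=d$ by Case 3. For $S$, we have $x'=o$ and take $z'=o$. For $C^-$, we have $x'=w$ and take $z'=w$.

- **Case 2.** For $L$, we have $(x',y')=(a'(w),o)$; for $R$, we have $(x',y')=(o,b'(v))$. We take $z'=d$ by Cases 3 and 4, respectively. For $C^-$, we have $x'=w$ and take $z'=w$.

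- **Case 3.** The only step is $L^-$, and $x'=a(w)$. Both $o$ and $f$ are available as $z'$. If $y'=f$, we take $f$. If $y'=c(w')$, we take $o$ by Case 1. Otherwise $y'=b(v)$ for some $v$. If $w$ fits $v$, then $v$ is adjacent to $w$ in $G$ and thus uncertified, so we take $o$ by Case 2. If $w$ does not fit $v$, we take $f$ by Case 5.

- **Case 4.** The only step is $R^-$, and $y'=b(v)$. Again both $o$ and $f$ are available. If $x'=f$, we take $f$. Otherwise $x'=a(w)$ for some $w$. If $w$ fits $v$, then $w$ is uncertified and we take $o$ by Case 2. If not, we take $f$ by Case 5.

- **Case 5.** For $L$ we have $y'=o$, and for $R$ we have $x'=o$; in both situations we take $z'=o$. For $C^-$, we have $(x',y')=(w,v)$. We take $o$ by Case 6 or $e$ by Case 7, both of which are $C$-predecessors of $f$.

- **Cases 6 and 7, step $P$.** Both $o$ and $e$ are $P$-successors of $z$. If $x'=o$, we take $o$. Otherwise $x'$ and $y'$ extend $w$ and $v$ by one letter each. They still do not fit, so Case 6 or 7 applies.

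- **Cases 6 and 7, step $C$.** Both $o$ and $f$ are $C$-successors of $z$, and $y'=b(v)$. If $x'=o$, we take $o$. Otherwise $x'$ is $a(w)$ or $c(w)$, and we take $f$ by Case 5.

- **Cases 6 and 7, step $P^-$.** Roots have no predecessors, so $w$ and $v$ are nonempty, and $x'$ and $y'$ are their parents. In Case 6, we take $z'=x'$, which is a left word and hence a $P$-predecessor of $o$. In Case 7, the last letters of $w$ and $v$ fit, so $x'$ does not fit $y'$. We take $o$ by Case 6 or $e$ by Case 7, both of which are $P$-predecessors of $e$. ∎

### A.5 Proof of Lemma 4

The *trace* of a tree element is the sequence of types on the path from its root to the element. Let $\kappa$ be the number of types. We first show that a concept sees only the end of a trace.

**Lemma 5.** *Let $\varphi$ be a tree concept of depth at most $k$.*

1. *If the traces of two tree elements have a common suffix of length $k+1$, then $\varphi$ holds at both elements or at neither.*
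2. *If $\varphi$ holds at a tree element, then it holds at one of the same type whose underlying word has length at most $k+\kappa$.*

*Proof.* We prove the first claim by induction on $\varphi$. Tests depend only on the type, because each root has a type of its own. Conjunctions are immediate. For $\exists\rho.\psi$ we have $k\ge1$, and a neighbour of a tree element is its parent, one of its children, or $o$. Whether $o$ is a $\rho$-neighbour depends only on the type. The two parents, and any two corresponding children, are reached by the same steps and have traces with a common suffix of length $k$. The induction hypothesis therefore applies to them.

For the second claim, let the trace be $\theta_0\cdots\theta_r$; we can assume $r>k$. Replace $\theta_0\cdots\theta_{r-k}$ with a shortest trace ending in $\theta_{r-k}$, which has at most $\kappa$ entries. Since types determine the types of children, the result is the trace of a tree element. It has at most $k+\kappa$ entries and the same last $k+1$ entries, so the first claim applies. ∎

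Lemmas 3 and 5 imply the following property.

> **(∗)** If $\psi$ has depth at most $m$, holds at $a(w)$ for a main word $w$ that is not small, and holds at some $c(w')$, then $\psi$ holds at $o$.

If $w$ is uncertified, this is Lemma 3. Otherwise $|w|>m$, since $w$ is not small. Replace the first letter of $w$ with a letter that has the other symbol. There is only one layout of each length, so the resulting word $\tilde w$ is uncertified. The traces of $a(w)$ and $a(\tilde w)$ agree on their last $m+1$ entries. Hence $\psi$ holds at $a(\tilde w)$, and Lemma 3 applies.

**Computing the boxes.** We compute the box of $\varphi$ in a cell $Z$ by recursion on $\varphi$. Membership in a box and nonemptiness of a box can be checked in polynomial time; for right words, the latter is a reachability test in $\mathcal N$. A test restricts at most the last letter within a cell, and a conjunction is handled by intersecting boxes position by position. It remains to consider $\varphi=\exists\rho.\psi$.

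First, suppose that $Z$ consists of one of $o,d,e,f$, or that its underlying words equal their stem. Then $Z=\{x\}$ is a singleton, and we only need to decide whether $\varphi$ holds at $x$.

- If $x\ne o$, it has a bounded number of neighbours. We look them up in the boxes of $\psi$.
- If $x=o$, we look up its neighbours among $o,d,e,f$. Whether a tree element is a $\rho$-neighbour of $o$ depends only on its kind and its tree. By Lemma 5, it therefore suffices to test the boxes of $\psi$ for nonemptiness in the relevant cells of length at most $m+\kappa$.

Second, suppose that $Z$ has length $k$ and that its underlying words are longer than their stem. These words are nonempty and not small. Element $o$ is a $\rho$-neighbour of all elements of $Z$ or of none. If it is one and $\psi$ holds at $o$, the result is all of $Z$. Otherwise only tree edges contribute. The result is then empty unless $\rho$ is a singleton that leads to parents or to children, and we have the following cases.

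- *Step $\rho$ leads to parents.* All these parents lie in one cell. We take the box of $\psi$ there. If $Z$ consists of words, we add an unrestricted last position.
- *Step $\rho$ is $P$.* All children lie in one cell of length $k+1$. If the box of $\psi$ there is given by $B_1,\dots,B_{k+1}$, we restrict $B_k$ to the letters that can be followed by a letter of $B_{k+1}$, and we drop $B_{k+1}$.
- *Step $\rho$ is $C$, and $Z$ consists of main words.* The children lie in two cells, of kinds $a$ and $c$. Since $o$ is a $C$-successor of every main word, $\psi$ does not hold at $o$ in the present situation. By (∗), one of the two boxes of $\psi$ is empty. We use the other one.
- *Any other step to children.* The children lie in one cell and have the same underlying words as their parents. We use the box of $\psi$ there. For $C$ at right words, we also restrict $B_k$ to transitions into final states.

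In every case, an empty box for $\psi$ yields an empty result. The result is always a box, which proves the first claim of the lemma.

**Running time.** By Lemma 5, $\varphi$ holds somewhere exactly when one of its boxes in a cell of length at most $m+\kappa$ is nonempty. We compute these boxes with memoisation. Passing through a quantifier either increases the cell length by at most one or moves to cells of length at most $m+\kappa$. Hence only cells of length at most $2m+\kappa$ occur.

By Lemma 1, there are at most $m(m+1)2^{g^*(m)}$ small words, and we can list them by computing $g(1),\dots,g(m)$. Each stem is a root, a small word, or a one-letter extension of a small word. Thus at most $2^{g^*(m)}m^{O(1)}$ cells occur, and the stated bound follows. ∎

### A.6 Proof of Theorem 1

For the second part, we reject a query that mentions an individual not in $\mathcal K_g$ in an atom other than $\top$, and we check variable-free atoms directly. We translate each connected component of the remaining query into a tree concept of depth at most $m$. Proposition 1 and Lemma 4 then give the bound.

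For the first part, consider $1^n$ and a CNF $F$ over $p_1,\dots,p_{g(n)}$. Let $W_n$ be the set of certified main words of length $n$. We regard the $i$-th letter of $w\in W_n$ as the value of $p_i$. Compute the path from Lemma 1 and the certificate $\chi_0$.

Let $\lambda$ be obtained from $\delta_{v_1}$ by replacing $\mathit{Root}$ with the concept $X_\theta$ of the empty main word. A match of $\lambda$ is a $P$-path that starts at the empty main word. The path cannot enter $o$, which satisfies no $T_y$, so it stays among the main words. Therefore $\lambda$ holds exactly at the main words that fit $v_1$, that is, at $W_n$.

For a literal requiring $p_i$ to have value $\beta\in\{0,1\}$, we use the concept $(\exists P^-.)^{n-i}X_\theta$, where $\theta$ is the type of the main words ending in $\beta$. It holds at $w\in W_n$ exactly when $w$ satisfies the literal. For disjunctions, we use
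$$\mathsf{or}(\varphi_1,\varphi_2)=\exists C.\bigl(\chi_0\sqcap\langle L\rangle\exists C^-.\varphi_1\sqcap\langle S\rangle\exists C^-.\varphi_2\bigr).$$

Suppose that $\varphi_1$ and $\varphi_2$ hold at main words $u_1$ and $u_2$, respectively, and let $w\in W_n$. The $C$-successors of $w$ are $o$, $a(w)$, and $c(w)$. By Lemma 2, $\chi_0$ holds at exactly the last two.

- At $a(w)$, the $S$-fork can reach $a(u_2)$, so the third conjunct holds. The $L$-fork must return to $a(w)$, so the second conjunct holds exactly when $\varphi_1$ holds at $w$.
- At $c(w)$, the $L$-fork can reach $c(u_1)$, so the second conjunct holds. The $S$-fork must return to $c(w)$, so the third conjunct holds exactly when $\varphi_2$ holds at $w$.

Thus $\mathsf{or}(\varphi_1,\varphi_2)$ expresses the disjunction of $\varphi_1$ and $\varphi_2$ on $W_n$. Every nonempty disjunction of literals is satisfiable, so we can express each clause of $F$ by nesting $\mathsf{or}$. The conjunction of $\lambda$ with the concepts for all clauses holds somewhere in $U$ exactly when $F$ is satisfiable.

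Each use of $\mathsf{or}$ contains its arguments once and adds one certificate, so the construction takes polynomial time. The resulting concept translates into an acyclic CQ, and Proposition 1 completes the reduction. ∎

### A.7 Proof of Theorem 2

We assume $\mathrm P\ne\mathrm{NP}$ throughout this subsection.

**Lemma 6.** *There is a sequence $1=t_1<t_2<\cdots$ with the following properties.*

1. *The index $j(n)$ with $t_{j(n)}\le n<t_{j(n)+1}$ is computable from $1^n$ in polynomial time and linear space.*
2. *For each polynomial-time algorithm and all sufficiently large $j$, the algorithm errs on the satisfiability of some CNF whose length $n$ satisfies $2^{t_j}\le n$ and $2^n<t_{j+1}$.*

*Proof.* Let $M_1,M_2,\dots$ be an effective enumeration of clocked polynomial-time machines. Each errs on infinitely many CNFs, since finitely many errors could be corrected by a table.

Let $D$ be a deterministic machine that behaves as follows on input $1^t$. For each $i\le t$, it finds by exhaustive search a CNF of length at least $2^t$ on which $M_i$ errs. It then runs for more than $2^r$ further steps, where $r$ is the greatest length found, and halts. Let $t_{j+1}$ be the running time of $D$ on $1^{t_j}$.

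The second property holds for $M_i$ as soon as $t_j\ge i$. To compute $j(n)$, simulate $D$ on $1^{t_1},1^{t_2},\dots$ for at most $n$ steps each, stopping at the first run that does not finish. There are at most $n$ runs, and each uses space $O(n)$. ∎

Let $H$ be a set of positive integers whose membership is decidable from unary input in polynomial time and linear space. Define $g_H(n)=n$ if $j(n)\in H$, and $g_H(n)=0$ otherwise. Since $j(n)\le n$, this function is admissible. We write $\mathcal K_H$ for $\mathcal K_{g_H}$.

**Lemma 7.** *If $H$ and $H'$ are two such sets and $H\setminus H'$ is infinite, then $\mathsf{ACQ}(\mathcal K_H)$ has no polynomial-time Turing reduction to $\mathsf{ACQ}(\mathcal K_{H'})$.*

*Proof.* Suppose that such a reduction exists. A CNF of length $n$ has at most $n$ variables. By the first part of Theorem 1, some algorithm with oracle $\mathsf{ACQ}(\mathcal K_{H'})$ runs in time $n^r$, for a constant $r$ and all large $n$, and decides satisfiability whenever $j(n)\in H$.

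Consider a sufficiently large $j\in H\setminus H'$ and a length $n$ with $2^{t_j}\le n$ and $2^n<t_{j+1}$. Then $j(n)=j$. Every oracle query has $m\le n^r<2^n<t_{j+1}$ atoms. Function $g_{H'}$ vanishes on $[t_j,t_{j+1})$, so
$$g_{H'}^*(m)<t_j\le\log_2n .$$
By the second part of Theorem 1, every oracle query can be answered within $n^{r'}$ steps, for a constant $r'$ independent of $j$ and $n$.

Now replace the oracle with that algorithm, rejecting whenever a call exceeds $n^{r'}$ steps. This gives a polynomial-time algorithm that, for infinitely many $j$, is correct on all lengths specified in Lemma 6. This is a contradiction. ∎

For $i\ge0$, let $H_i$ be the set of odd multiples of $2^i$, and let $\mathcal K_i=\mathcal K_{H_i}$. These sets are infinite and pairwise disjoint, so the problems $\mathsf{ACQ}(\mathcal K_i)$ are pairwise incomparable by Lemma 7. All are in NP. One in P would reduce to the others, and the others would reduce to one that is NP-hard. Hence none is in P and none is NP-hard. ∎

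### A.8 Proof of Theorem 3

Let $g(n)=\min(n,\lfloor\log_2n\rfloor^k)$. This function is admissible, and Theorem 1 gives the upper bound for $\mathcal K_g$.

For the lower bound, consider a 3-CNF with $r$ variables. After removing duplicates, it has $O(r^3)$ clauses. Let $n=2^{\lceil r^{1/k}\rceil}$, so that $g(n)\ge r$ for all large $r$. Theorem 1 produces an equivalent query in time $2^{O(r^{1/k})}$, which is $2^{o(r)}$ since $k\ge2$. Its number $m$ of atoms satisfies $\log^km=O(r)$. An algorithm running in time $2^{o(\log^km)}$ would therefore decide the formula in time $2^{o(r)}$, contradicting ETH. ∎

### A.9 Proof of Theorem 4

We have $\mathsf{ACQ}(\mathcal K)\in\mathrm P$ exactly when there exists a clocked polynomial-time machine that is correct on all acyclic queries. Entailment is decidable given $\mathcal K$ and $q$, so this is a $\Sigma^0_2$ condition.

For hardness, we use the $\Sigma^0_2$-complete problem of deciding whether an enumerating machine $E$ prints only finitely often (see Soare 1987). Let $H$ be the set of steps at which $E$ prints. Membership of $j$ in $H$ is decided by simulating $j$ steps. A machine accepting the layouts of $g_H$, and hence $\mathcal K_H$, can be computed from $E$.

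If $H$ is finite, then $g_H$ is bounded and $\mathsf{ACQ}(\mathcal K_H)\in\mathrm P$ by Theorem 1. If $H$ is infinite, Lemma 7 with $H'=\emptyset$ shows that $\mathsf{ACQ}(\mathcal K_H)\notin\mathrm P$.

For the promise version, given a machine $E$, let $g(n)=n$ if $E$ halts on the empty input within $n$ steps, and let $g(n)=0$ otherwise. This function is admissible, and $\mathcal K_g$ can be computed from $E$. If $E$ never halts, then $\mathsf{ACQ}(\mathcal K_g)\in\mathrm P$. If $E$ halts, then $g(n)=n$ for all large $n$, so $\mathsf{SAT}_g$ is NP-hard and $\mathsf{ACQ}(\mathcal K_g)$ is NP-complete. As $\mathrm P\ne\mathrm{NP}$, deciding tractability under the promise would decide the halting problem. ∎
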